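# A Square-Root Law for the Optimal Bandwidth Function of the Univariate Normal-Kernel Sample Point Estimator

Claude

*Autonomous unpublished manuscript*

SUMMARY: Sain and Scott asked whether the optimal bandwidth functions of the balloon and sample point density estimators are asymptotically related. They suggested that large sample point bandwidths reflect the zero-bias phenomenon. We determine the limiting shape of the sample point bandwidth function that minimizes the exact mean integrated squared error among all nonrandom measurable functions. The kernel is normal. The density $f$ is smooth, positive on the line or on a half-line, and has a finite moment of some order greater than one. On the line, the optimal function is asymptotically proportional to $f(x)^{-1/2}$, which is Abramson's law. On $(0,\infty)$ it is instead proportional to $\{x/f(x)\}^{1/2}$. The convergence is in measure on compact subsets of the support. As a consequence, wherever $f''\neq0$, the ratio of the optimal sample point and balloon bandwidths tends to zero if a zero-bias bandwidth exists, and to infinity if none does. The moment condition cannot be replaced by one of any order below one.

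KEY WORDS: Variable Kernel Estimator, Mean Integrated Squared Error, Square-Root Law, Zero-Bias Bandwidth.

## 1. INTRODUCTION

Let $X,X_1,\dots,X_n$ be independent with density $f$, and let $N_t$ be the $N(0,t)$ density. The *balloon estimator*, and the *sample point estimator* of Breiman, Meisel, and Purcell (1977), are

$$
\hat f_1(x)=\frac1n\sum_{i=1}^nN_{h(x)^2}(x-X_i),\qquad \hat f_2(x)=\frac1n\sum_{i=1}^nN_{g(X_i)^2}(x-X_i).
$$

The function $h$ can be optimized one point at a time. Sain and Scott (2002) showed that where $f''(x)>0$ there is a bandwidth $h_0(x)$, independent of $n$, for which $\hat f_1(x)$ is exactly unbiased; see also Hazelton (1998). Optimizing $g$ is harder, because each of its values affects the estimate everywhere. Sain and Scott (1996) minimized the mean integrated squared error (MISE) numerically for a binned version of $\hat f_2$ and found large bandwidths. In Sections 5 and 6 of the later paper they ask whether the optimal $h$ and $g$ are asymptotically related, and they propose zero bias as the explanation of those large values.

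The classical candidate for $g$ is due to Abramson (1982). When $g$ is small and smooth, the leading bias term is $\frac12(g^2f)''$, which vanishes if $g\propto f^{-1/2}$. Modifications of this rule have higher-order accuracy where $f$ is bounded away from zero (Jones, McKay, and Hu, 1994; Hall, Hu, and Marron, 1995; Giné and Sang, 2010). The global evidence has been less favorable. Terrell and Scott (1992) found that distant observations destroy most of the bias reduction for normal data, and Hall (1992) showed that the tails can govern the MISE of the rule. These papers analyze prescribed rules, and do not identify the minimizer over all $g$.

We show, for smooth densities with a moment of order greater than one, that the minimizer makes $g^2f$ asymptotically constant when $f$ is positive on the line. It makes $g^2f$ asymptotically proportional to $x$ when $f$ is positive just on $(0,\infty)$.

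The bias expansion cannot establish this. An unrestricted $g$ may oscillate, and a few very wide kernels may cancel the bias of all the others. In fact, the construction in Lemma 3.3 attains MISE $o(n^{-4/5})$ while giving a single common bandwidth to all but a vanishing fraction of the data.

Our proof instead rebuilds an arbitrary nearly optimal $g$ on an interval. The rebuilding increases the integrated squared bias by at most $O(n^{-1})$, and it lowers the variance unless $g^2f$ is asymptotically concave. The unknown behavior of $g$ in the tails is left untouched, so no model for the tails of $f$ is needed. Three classical ideas are used: removal of randomization (Dvoretzky, Wald, and Wolfowitz, 1951), potentials of stopped Brownian motion (Chacon and Walsh, 1976), and selection of a transition layer from many candidates (De Giorgi, 1975).

Section 2 states the result, and Section 3 derives it from a concavity theorem proved in the Appendix. Section 4 returns to the questions of Sain and Scott, and Section 5 gives examples.

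## 2. THE OPTIMAL BANDWIDTH FUNCTION

Let $S$ be $\mathbb R$ or $(0,\infty)$. We use the following assumptions.

* **(A1)** $f$ is positive and twice continuously differentiable on $S$, and is zero elsewhere.
* **(A2)** $f$ and its first two weak derivatives on $\mathbb R$ are square integrable.
* **(A3)** $E|X|^{1+\gamma}<\infty$ for some $\gamma\in(0,1/2]$.

These hold for finite normal mixtures, Student densities with more than one degree of freedom, lognormal densities, and gamma densities with shape above $5/2$. The tails need not be monotone or regularly varying.

A *bandwidth function* is any nonrandom measurable $g:S\to(0,\infty)$. It may depend on $f$ and $n$. Write $\|\cdot\|$ for the $L^2(\mathbb R)$ norm, and put

$$
\mathrm{MISE}(g)=E\|\hat f_2-f\|^2,\qquad M_n=\inf_g\mathrm{MISE}(g).
$$

To avoid assuming that the infimum is attained, we call a sequence $g_n$ *optimal* if $\mathrm{MISE}(g_n)=M_n+O(n^{-1})$. We call it *efficient* if its MISE is finite and, for some compact interval $I\subset S$,

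$$
\mathrm{MISE}(g_n)-M_n=o\left(\frac1n\int_I\frac{f}{g_n}\right). \tag{1}
$$

Thus the excess error is small compared with the variance contributed by observations in $I$. All intervals have positive length.

**Theorem 2.1 (Shape of the optimal $g$)** *Assume (A1)–(A3). Let $u_S(x)=1$ if $S=\mathbb R$, and $u_S(x)=x$ if $S=(0,\infty)$. Every optimal sequence is efficient. For every efficient sequence there are constants $b_n$, with $n^{1/5}b_n\to\infty$ and $b_n=O(n^{-\gamma/10})$, such that*

$$
\frac{\min(g_n^2,1)\,f}{b_n^2}\longrightarrow u_S
$$

*in $L^1$ on every compact subset of $S$. In particular,*

$$
\frac{g_n(X)}{b_n}\longrightarrow\left\{\frac{u_S(X)}{f(X)}\right\}^{1/2}\quad\text{in probability.}
$$

**Proof:** See Section 3.

**Remark 1.** The limiting shape involves no derivative of $f$ and no tail index. It depends only on $f(x)$ and on the support.

**Remark 2.** The theorem describes $g_n$ at all but a vanishing fraction of the observations. It does not say that the limiting formula should be used unmodified in the extreme tails, so it is consistent with Hall (1992) and Terrell and Scott (1992).

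## 3. RANDOMIZED BANDWIDTHS AND CONCAVITY

Write $P_tv=N_t*v$ and $\lambda=1/(2\sqrt\pi\,n)$. The letters $c,C$ denote positive constants independent of $n$.

A *rule* is a finite measure $\rho(dy,dt)$ on $\mathbb R\times(0,\infty)$, where $y$ is the center of a kernel and $t$ is its variance. If its $y$-marginal has density $w$, define its *mean*, *bias*, and *cost* by

$$
m(x)=\int N_t(x-y)\,d\rho,\qquad B=m-w,\qquad V=\int t^{-1/2}d\rho .
$$

Put $J(\rho)=\|B\|^2+\lambda V$. For an interval $I$, put

$$
V(I)=\int_{y\in I}t^{-1/2}d\rho,\qquad A(I)=\int_{y\in I}\min(t,1)\,d\rho .
$$

Since $\|N_t\|\le t^{-1/4}$, a rule of total mass $|\rho|$ satisfies

$$
\|m\|\le(|\rho|V)^{1/2}. \tag{2}
$$

A bandwidth function is identified with the rule having marginal $f$ and $t=g(y)^2$. Let $J_n^*=\inf_gJ(g)$.

**Lemma 3.2 (Removal of randomization)** *Let $f$ be a square integrable density. Every rule with marginal $f$ has $J(\rho)\ge J_n^*$. For $n>2$,*

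$$
(1-2/n)J(g)-2\|f\|^2/n\le\mathrm{MISE}(g)\le J(g). \tag{3}
$$

**Proof:** If $V=\infty$, both $J(g)$ and the MISE are infinite. Otherwise $\mathrm{MISE}(g)=J(g)-\|m\|^2/n$, which gives (3).

Take a rule with finite cost and round $t$ up to an integer power of $1+\epsilon$. The cost does not increase, and the mean moves by at most $C\epsilon V^{1/2}$ in $L^2$. We may therefore suppose that mass with density $w_j$ receives variance $t_j$, where $\sum_jw_j=f$.

Divide the line into short cells. Split each cell into intervals whose probabilities equal the integrals of the $w_j$ over the cell, and set $g^2=t_j$ on the $j$th interval. The cost is unchanged. As the mesh tends to zero, the $j$th part of the mean converges to $P_{t_j}w_j$, because $y\mapsto N_{t_j}(\cdot-y)$ is Lipschitz into $L^2$. Its norm is at most $t_j^{-1/4}\int w_j$, which is summable. Hence $J(g)\to J(\rho)$. ∎

**Lemma 3.3 (Preliminary bounds)** *Assume (A1)–(A3). Then $J_n^*=o(n^{-4/5})$. For any rules with marginal $f$ and $J=o(n^{-4/5})$, and any compact interval $I\subset S$,*

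$$
n^{2/5}A(I)\to\infty,\qquad A(I)=O(n^{-\gamma/5}),\qquad V(I)\to\infty. \tag{4}
$$

**Proof:** Fix $\zeta\in C_c^\infty(\mathbb R)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. Given $\delta\in(0,1)$, choose $\xi\in C_c^\infty(S)$ with $0\le\xi\le1-\delta/2$ and $\int(1-\xi)f\le\delta$.

There are nonnegative $v,k\in C_c^\infty(S)$ with $v\ge\xi f/\delta$ and $\|v''/2-k\|\le\delta$. To obtain them, take $v(x)=v_0(x)\zeta(x/R)$ and $k=v_0''/2$, with $R$ large. On the line, $v_0$ is a large constant. On the half-line, it is a smooth convex majorant of $\xi f/\delta$ that vanishes near zero and is eventually affine. In both cases $\|v''/2-k\|=O(R^{-1/2})$.

Put $e=n^{-2/5}$. Choose a constant $K>1$ so large that

$$
w=\frac{v-(\delta^{-1}-\delta)\xi f}{K-\delta}\le\frac{\delta f}4 .
$$

Give the masses $\xi f$, $w$, and $ek$ the variances $e/\delta$, $Ke$, and $n$. Give the rest of $f$, which is nonnegative for large $n$, the variance $\delta e$. By (A2), $B/e\to(\delta f''+v'')/2-k$ in $L^2$. Also $V\le2(\delta/e)^{1/2}$. Lemma 3.2 gives $\limsup n^{4/5}J_n^*\le C\sqrt\delta$, with $C$ independent of $\delta$. This proves the first assertion.

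Jensen's inequality gives

$$
V(I)+1\ge P(X\in I)^{3/2}A(I)^{-1/2}.
$$

Since $V=o(n^{1/5})$, the first part of (4) follows. The third part will follow from the second, for which we use

$$
\Phi_L(x)=\left(\sqrt{1+L^2}-\sqrt{1+x^2}\right)\zeta\left(\frac{x}{3L}\right).
$$

This function is concave on $[-3L,3L]$, nonnegative on $[-L,L]$, and nonpositive elsewhere. Treating $s\le2L$ and $s>2L$ separately shows that

$$
\Phi_L(y)-\tfrac12\{\Phi_L(y+s)+\Phi_L(y-s)\}\ge0\qquad(|y|\le L,\ s>0).
$$

If $|y|\le L_0\le L-1$, the same expression is at least $c\min(s^2,1)$, with $c$ depending only on $L_0$. Averaging over a normal displacement gives

$$
(\Phi_L-P_t\Phi_L)(y)\ge c\min(t,1)\,1\{|y|\le L_0\}\qquad(|y|\le L). \tag{5}
$$

Now $\int(\Phi_L-P_t\Phi_L)\,d\rho=-\int B\Phi_L$. Taking $I\subset[-L_0,L_0]$, we obtain

$$
A(I)\le C\|B\|L^{3/2}+CL\,P(|X|>L).
$$

The choice $L=n^{1/5}$ completes the proof. ∎

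These lemmas show that an optimal sequence is efficient. For any efficient sequence, (1) and (3) give $J(g_n)=o(n^{-4/5})$, and then (4) gives $J(g_n)\le J_n^*+o(\lambda V(I))$.

Let $\rho_n$ be the rule with $t=g_n(y)^2+1/n$. Adding $1/n$ replaces $B$ by $P_{1/n}B+(P_{1/n}f-f)$, and so increases $\|B\|$ by at most $C/n$. It lowers $V$ by at least as much as it lowers $V(I)$. Hence, with all quantities now referring to $\rho_n$,

$$
t\ge1/n,\qquad J(\rho_n)=o(n^{-4/5}),\qquad J(\rho_n)\le J_n^*+o(\lambda V(I)). \tag{6}
$$

The main step is the following result.

**Theorem 3.4 (Concavity)** *Assume (A1)–(A3), and let $\rho_n$ be obtained as above from an efficient sequence. Let $I_0\subset S$ be a compact interval containing $I$. Every subsequence has a further subsequence along which, for some constants $z_n>0$,*

$$
\min(t,1)f/z_n\longrightarrow u
$$

*in $L^1$ on compact subsets of the interior of $I_0$, where $u$ is positive and concave.*

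**Proof:** See Appendix.

**Proof of Theorem 2.1:** Set $b_n^2=A([1,2])/\int_1^2u_S$. The bounds on $b_n$ follow from (4), and $\|B\|=o(b_n^2)$. The term $1/n$ added to $g_n^2$ is also $o(b_n^2)$.

Apply Theorem 3.4 to intervals increasing to $S$ and use a diagonal argument. Every subsequence has a further subsequence along which $\min(t,1)f/b_n^2\to u$ locally in $L^1$. Here $u$ is positive and concave on $S$, and $\int_1^2u=\int_1^2u_S$. It suffices to show that $u$ is a multiple of $u_S$. If $S=\mathbb R$, this holds because a positive concave function on the line is constant.

Let $S=(0,\infty)$ and $\Phi\in C_c^\infty(\mathbb R)$. We have

$$
P_t\Phi-\Phi=\tfrac12\min(t,1)\Phi''+O\{\min(t,1)^2\}.
$$

Local $L^1$ convergence implies uniform integrability. So, for each compact interval $I'\subset S$,

$$
b_n^{-2}\int_{y\in I'}(P_t\Phi-\Phi)\,d\rho_n\to\frac12\int_{I'}u\Phi''. \tag{7}
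$$

The corresponding integral over all $y$ equals $b_n^{-2}\int B\Phi$, which tends to zero.

We first dispose of distant observations. Let $v_R$ be the translate to $[R,R+1]$ of a fixed smooth probability density supported in $[0,1]$. Applying (7) to $v_R$ with $I'=[R-1,R+2]$ gives

$$
\limsup_n\,b_n^{-2}\int_{y>R+2}P_tv_R\,d\rho_n\le-\frac12\int uv_R''.
$$

The right side tends to zero as $R\to\infty$, since $u'$ decreases to a nonnegative limit. If $\Phi$ is supported in $[-R,R]$ and $y>R+2$, then $|P_t\Phi(y)|\le P_tv_R(y)\int|\Phi|$. Using (7) on $[\epsilon,R+2]$ and letting $R\to\infty$, we find

$$
b_n^{-2}\int_{y<\epsilon}(\Phi-P_t\Phi)\,d\rho_n\to\frac12\int_\epsilon^\infty u\Phi''\qquad(\epsilon>0). \tag{8}
$$

With $\Phi=\Phi_2$ and $\epsilon=1$, (5) and (8) give $A((0,1))=O(b_n^2)$.

Now let $\Phi$ be odd. Then $\Phi-P_t\Phi$ is odd and its derivative is bounded by $C\min(t,1)$. Therefore $|(\Phi-P_t\Phi)(y)|\le Cy\min(t,1)$ for $y>0$, and the left side of (8) is $O(\epsilon)$. It follows that $\int_0^\infty u\Phi''=0$ for every odd $\Phi\in C_c^\infty(\mathbb R)$. Test functions vanishing near zero show that $u$ is affine. Integration by parts then gives $u(0+)\Phi'(0)=0$, so $u(0+)=0$. ∎

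## 4. COMPARISON WITH ZERO-BIAS BANDWIDTHS

Let $h_n(x)$ be a measurable choice of bandwidth minimizing the mean squared error of $\hat f_1(x)$. Let $S_0$ be the set of $x\in S$ at which a zero-bias bandwidth exists, that is, at which $P_tf(x)=f(x)$ for some $t>0$.

**Theorem 4.5 (Ratio of the optimal bandwidths)** *Assume (A1)–(A3), and let $g_n$ be efficient. In probability,*

$$
\frac{g_n(X)}{h_n(X)}\to0\ \text{ on }\{X\in S_0\},\qquad
\frac{g_n(X)}{h_n(X)}\to\infty\ \text{ on }\{X\notin S_0,\ f''(X)\ne0\}.
$$

**Proof:** If $x\in S_0$, the minimal mean squared error is $O(n^{-1})$. The quantity $n\operatorname{Var}\hat f_1(x)$ does not depend on $n$ and tends to infinity as $h\to0$. Thus $\liminf h_n(x)>0$.

Suppose that $x\notin S_0$ and $f''(x)\ne0$. The bias is continuous in $h$ and never zero. It is asymptotic to $h^2f''(x)/2$ at zero and tends to $-f(x)$ at infinity. Its absolute value is therefore at least $c_x\min(h^2,1)$ for some $c_x>0$. The minimal mean squared error is $O(n^{-4/5})$, so $h_n(x)=O(n^{-1/5})$. Both conclusions now follow from Theorem 2.1. ∎

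Under (A1)–(A3), then, the optimal $g_n$ shrinks on every fixed tail interval, even where the optimal balloon bandwidth does not. Its relatively large values there are asymptotically those of the square-root law. With heavier tails, zero bias can take over for the sample point estimator too.

**Theorem 4.6 (The moment threshold)** *For every $\nu\in(0,1)$ there is a density satisfying (A1) and (A2) on $\mathbb R$, with $E|X|^\nu<\infty$, for which a fixed bandwidth function makes $\hat f_2$ unbiased everywhere. Every optimal sequence for this density has $\int f/g_n=O(1)$. In particular, the conclusion of Theorem 2.1 fails.*

**Proof:** We use an autoregression with ARCH errors, of the kind studied by Borkovec and Klüppelberg (2001). Let $Z$ be standard normal. As $\sigma\to0$,

$$
E|1+\sigma Z|^\nu=1-\tfrac12\nu(1-\nu)\sigma^2+o(\sigma^2).
$$

Fix $\sigma>0$ for which this expectation is some $\theta<1$, and put $g(x)=\sigma\sqrt{1+x^2}$. Subadditivity of $|x|^\nu$ gives $E|x+g(x)Z|^\nu\le\theta|x|^\nu+C$.

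The Markov chain with transition $x\mapsto x+g(x)Z$, started at zero, thus has bounded $\nu$th moments. Its transition is weakly continuous, so a weak limit of its time-averaged laws is invariant and has a finite $\nu$th moment. The invariant density $f$ is a mixture of normal densities with variances at least $\sigma^2$, which gives (A1) and (A2).

Invariance says that $E\hat f_2=f$. Hence $M_n\le\lambda/\sigma$, and (3) gives $\int f/g_n=O(1)$ for every optimal sequence. ∎

## 5. TWO EXAMPLES

For the standard normal density, $P_tf=N_{1+t}$, so $S_0=\{|x|>1\}$. The optimal balloon bandwidth is $O(n^{-1/5})$ for $|x|<1$ and stays away from zero for $|x|>1$. The optimal sample point bandwidth has limiting shape $\exp(x^2/4)$, with no transition at the inflection points. It is asymptotically much larger than the balloon bandwidth between those points and much smaller outside them.

For the standard lognormal density, the limiting shape is $x\exp\{(\log x)^2/4\}$. Abramson's rule would give $x^{1/2}\exp\{(\log x)^2/4\}$. The optimal shape is smallest at $e^{-2}$, to the left of the mode $e^{-1}$.

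The half-line law has a general interpretation. The density of $\log X$ at $\log x$ is $xf(x)$. Abramson's bandwidth on that scale, multiplied by the Jacobian $x$, is proportional to $\{x/f(x)\}^{1/2}$.

## 6. DISCUSSION

The square-root law was introduced to cancel one term in a pointwise expansion. Under (A1)–(A3), it is also forced, in the limit, by minimizing the exact global error over all bandwidth functions on the line. The half-line result shows that this optimization is nonlocal, since an endpoint changes the optimal shape throughout the support.

The results concern one dimension, the normal kernel, and nonrandom bandwidth functions. They do not determine the scale $b_n$ beyond the stated bounds, or describe $g_n$ at points that move into the tails as $n$ grows. Bounded supports are not covered. Neither are densities with a finite mean and no higher moment.

## APPENDIX

**Proof of Theorem 3.4:** Write $\rho=\rho_n$, with mean $m$ and bias $B$, and take $n$ large. The notation $x\lesssim y$ means $x\le n^{o(1)}y$, uniformly in all spatial variables, scales, and indices. The factor may depend on the order of a derivative.

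We remove the kernels centered in a random interval and reproduce exactly their effect outside it (Steps 1–4). We then reassign the freed mass at nearly minimal cost (Step 5), and compare the result with $\rho$ (Steps 6 and 7).

*Step 1. A random interval.* Write $I_0=[\alpha,\beta]$ and $D_r=(\alpha-r,\beta+r)$. Fix $\delta>0$ with $\overline{D_{2\delta}}\subset S$, and put $\ell=1/\log n$. Since $n^{-1}\le A(D_0)\le A(D_\delta)\le1$, the smallest of the $\lfloor\delta/(2\ell)\rfloor$ ratios $A(D_{2j\ell})/A(D_{2(j-1)\ell})$ is bounded by a constant. So there is $r_n\in[\ell,\delta-\ell]$ such that

$$
a:=A(D_{r_n+\ell})\le CA(D_{r_n-\ell}),\qquad n^{-2/5}\le a\le Cn^{-\gamma/5}. \tag{9}
$$

In particular, any fixed positive power of $a$ absorbs a factor $n^{o(1)}$.

Fix a smooth nonincreasing function $\Theta$, equal to one on $(-\infty,0]$, to zero on $[1,\infty)$, and to $e^{-1/(1-s)}$ for $s$ just below one. Let $r$ be random with $P(r>s)=\Theta((s-r_n)/\ell)$. Denote its density by $p$ and its expectation by $E_r$. Set

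$$
\chi(x)=P(x\in D_r),\qquad\bar\chi=\chi+n^{-10}.
$$

The bound $|\Theta^{(i)}|\le C_i\Theta\log^{2i}(2/\Theta)$ gives $|\chi^{(i)}|\lesssim\bar\chi$. Hence $\bar\chi$ changes by a factor $1+o(1)$ over distances $O(a^{1/3})$, and

$$
p(s)+|p'(s)|\lesssim\bar\chi(x)\qquad\text{if }s\ge\operatorname{dist}(x,I_0)-3a^{1/3}. \tag{10}
$$

*Step 2. Stopping the kernels.* Draw $(y,t)$ from $\rho$ and run a Brownian motion $\omega$ from $y$, so that $\omega_t$ has density $m$. Let $T$ be its exit time from $D_r$, with $T=0$ if $y\notin D_r$. Define the following objects.

* $m_r$ is the density of $\omega_t$ on $\{T>t\}$, and $q_r=m-m_r\ge0$.
* $Z_r$ is the expected occupation density of $\omega$ up to time $\min(t,T)$.
* $F_r^-$ and $F_r^+$ are the probabilities that $y\in D_r$ and the path exits before time $t$ at the left and right endpoint, respectively.

Let $G_r$ be the Green operator of $-d^2/dx^2$ on $D_r$ with zero boundary values. Its values are extended by zero outside $D_r$. Let $e_r^\pm$ be the affine function equal to one at the indicated endpoint and zero at the other. The Markov property and optional stopping give

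$$
Z_r=2G_r(f-m_r)=2G_r(q_r-B),\qquad F_r^\pm=\int_{D_r}e_r^\pm(f-m_r). \tag{11}
$$

Thus, as distributions on $\mathbb R$,

$$
\tfrac12Z_r''=m_r-f1_{D_r}+F_r^-\delta_{\alpha-r}+F_r^+\delta_{\beta+r},
$$

where $\delta_x$ is the unit mass at $x$.

Let $\bar B_r$ be the least-squares affine approximation to $B$ on $D_r$, and put

$$
Y_r=2G_r(q_r-\bar B_r),\qquad Y=E_rY_r,\qquad Z=E_rZ_r .
$$

Since $B-\bar B_r$ is orthogonal to $e_r^\pm$ on $D_r$, the function $Y_r-Z_r$ has zero slope at both endpoints. Therefore $B+\frac12(Y_r-Z_r)''$ equals $\bar B_r$ on $D_r$ and $B$ elsewhere. Averaging over $r$ gives

$$
\left\|B+\tfrac12(Y-Z)''\right\|\le\|B\|. \tag{12}
$$

Let $\rho^{\rm out}$ be the law of $(\omega_T,t-T)$ restricted to $\{T<t\}$ and averaged over $r$. It consists of $(1-\chi(y))\rho$ together with kernels restarted at the endpoints. Its marginal is $(1-\chi)f+k$, where

$$
k(\alpha-s)=F_s^-p(s),\qquad k(\beta+s)=F_s^+p(s)\qquad(s>0),
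$$

and $k=0$ on $I_0$. By the strong Markov property its mean is $E_rq_r$. Its bias is therefore $B-\frac12Z''$.

The density $f$ is bounded by (A2), and $t\ge1/n$. Hence

$$
m(x)\le\int f(y)\min\left(\sqrt n,|x-y|^{-1}\right)dy\lesssim1. \tag{13}
$$

A kernel restarted at an endpoint $x$ contributes $\{2\pi(t-T)\}^{-1/2}$ to $m(x)$. By (13), the restarted kernels have cost $\lesssim1$. Consequently

$$
V(\rho^{\rm out})\le\int(1-\chi)t^{-1/2}d\rho+n^{o(1)}. \tag{14}
$$

To complete $\rho^{\rm out}$ to a competitor for $\rho$, we need a rule with marginal $\chi f-k$ and bias close to $\frac12Y''$.

*Step 3. The size of $Y$ and $k$.* The function $z(r)=\int Z_r=E\min(t,T)$ is nondecreasing. Put $z_n=E_rz(r)$. For a path starting in $D_r$ at distance $d$ from its boundary, the expectation of $\min(t,T)$ given $(y,t)$ lies between $c\min(t,d^2)$ and $C\min(t,1)$. For $r\in[r_n,r_n+\ell]$, (9) therefore gives

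$$
c\ell^2a\le z(r)\le Ca.
$$

Using only paths from the middle third of $I_0$, we also obtain $\|B\|=o(z(r))$ from (4), uniformly in $r$.

The function $U_r=2G_rq_r$ is nonnegative and concave on $D_r$. Both $Y_r$ and $Z_r$ differ from it by at most $C\|B\|d_r$, where $d_r(x)=\operatorname{dist}(x,D_r^c)$. Thus $\int U_r\sim z(r)$, and concavity gives, uniformly,

$$
cz(r)d_r\le U_r\le Cz(r)1_{D_r},\qquad Y_r=(1+o(1))U_r,\qquad Z_r=(1+o(1))U_r. \tag{15}
$$

Put $\Xi=E_rd_r$, so that $|\Xi'|=\chi$ almost everywhere. The variables $z(r)$ and $d_r(x)$ both increase with $r$, so they are nonnegatively correlated. It follows that

$$
cz_n\Xi\le Y\le C\min(z_n,a\chi). \tag{16}
$$

To the right of the midpoint of $I_0$ we have $\Xi(x)=\int_x^\infty\chi$, and symmetrically on the left. Since $|\chi'|\lesssim\bar\chi$, we have $\chi\lesssim\Xi$ wherever $\chi\ge n^{-10}/2$. Therefore

$$
a\chi\lesssim Y\lesssim a\chi\qquad\text{where }\chi\ge n^{-10}/2. \tag{17}
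$$

Separate the starting points within $\epsilon\le1$ of the boundary from the others. The maximal inequality gives $F_r^\pm\le C\epsilon+a/\epsilon^2$. Taking $\epsilon=a^{1/3}$ yields

$$
0\le k\lesssim a^{1/3}\bar\chi. \tag{18}
$$

*Step 4. Regularity.* We claim that, for $n^{-3}\le\epsilon\le a^{1/3}$ and $|x-x'|\le\epsilon$,

$$
|k(x)-k(x')|+|Y''(x)-Y''(x')|\lesssim\epsilon\bar\chi(x). \tag{19}
$$

By the reflection principle, the maximum and the minimum of $\omega$ on $[0,t]$ each have density at most $2m$. If a path stays in $D_{r'}$ but not in $D_r$, one of these extremes lies in a specified interval of length $r'-r$. Hence $\int|m_{r'}-m_r|\lesssim|r'-r|$. By (11), $|F_{r'}^\pm-F_r^\pm|\lesssim|r'-r|$. Together with (10), this proves (19) for $k$.

For $Y$, use the identity

$$
\tfrac12Y''=k+E_r\{(\bar B_r-q_r)1_{D_r}\}.
$$

The function $q_r$ is a mixture, of total mass at most one, of normal densities centered outside $D_r$. Separating the cases $v^2/s\le20\log n$ and $v^2/s>20\log n$ gives

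$$
|N_s'(v)|\le20(\log n)\frac{N_s(v)}{|v|}+\frac{n^{-9}}{v^2}.
$$

Since $q_r\le m\lesssim1$, it follows that $|q_r'(x)|\lesssim1/d_r(x)$ when $d_r(x)\ge n^{-3}$. The function $\bar B_r$ and its slope are bounded on $D_r$.

Put $d=r-\operatorname{dist}(x,I_0)$ and compare the integrand at $x$ and $x'$. If $d<-2\epsilon$, it vanishes at both points. Values $|d|\le2\epsilon$ contribute $\lesssim\epsilon\bar\chi(x)$ by (10). If $d>2\epsilon$, the difference is $\lesssim\epsilon/d$, whose integral against $p$ is again $\lesssim\epsilon\bar\chi(x)$. This proves (19).

*Step 5. The replacement rule.* We temporarily allow signed rules. Marginals, means, and biases extend to them by linearity.

(a) *An exact local construction.* Fix $\epsilon>0$ and let $H=1-\frac12\epsilon^2d^2/dx^2$. Let $\Gamma_1,\Gamma_2$ be the gamma laws with scale $\epsilon^2$ and shapes 1 and 2. Fourier transformation gives $\int P_t\,\Gamma_i(dt)=H^{-i}$. For $w\in C_c^2$ and $W\in C_c^4$, set

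$$
v_2=\epsilon^{-2}H^2W-Hw,\qquad v_1=w-v_2 .
$$

The signed rule $v_1(y)dy\,\Gamma_1(dt)+v_2(y)dy\,\Gamma_2(dt)$ has marginal $w$ and mean

$$
H^{-1}w+(1-H)H^{-2}v_2=w+\tfrac12W''.
$$

Its bias is exactly $\frac12W''$. We call it the *realization of $(w,W)$ at scale $\epsilon$*.

Say that a pair supported in $D_{2\delta}$ has *size $\kappa$* at a scale $\epsilon\le a^{2/5}$ if

$$
|w^{(i)}|\lesssim\kappa\epsilon^{-i}\bar\chi\quad(0\le i\le2),\qquad|W^{(i)}|\lesssim\kappa\epsilon^{2-i}\bar\chi\quad(0\le i\le4).
$$

Then $|v_1|,|v_2|\lesssim\kappa\bar\chi$. For the particular pair $(2\chi,3\epsilon^2\chi)$, both weights equal $\chi+o(\bar\chi)$.

Put $\Lambda=a^{-1/100}$. To a pair of size $\kappa\le a^{1/20}$ we add the *reserve* $\Lambda\kappa(2\chi,3\epsilon^2\chi)$. Since $\Lambda$ dominates every factor $n^{o(1)}$, the weights of the sum satisfy

$$
-n^{-10}\le v_i\le2\Lambda\kappa\bar\chi. \tag{20}
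$$

Their positive parts have cost $O(\Lambda\kappa/\epsilon)$.

(b) *The fine scales.* Let $\eta$ be a smooth even function supported in $[-1,1]$, with $\int\eta=1$ and $\int x^2\eta=0$. Put $\epsilon_j=2^{-j}a^{2/5}$ for $0\le j\le j_n$, where $n^{-2}\le\epsilon_{j_n}<2n^{-2}$. Let $k_{[j]}$ and $Y_{[j]}$ be the convolutions of $k$ and $Y$ with $\epsilon_j^{-1}\eta(\cdot/\epsilon_j)$.

These convolutions reproduce quadratics. By (19), $Y$ differs from its quadratic Taylor polynomial at $x$ by $\lesssim\epsilon_j^3\bar\chi(x)$ within distance $2\epsilon_j$. Hence, for $1\le j\le j_n$, the pair

$$
\left(k_{[j-1]}-k_{[j]},\ Y_{[j]}-Y_{[j-1]}\right)
$$

has size $\epsilon_j$ at scale $\epsilon_j$. Realize each such pair together with its reserve.

At the last scale, also add $k_{[j_n]}-k$ to $v_1$. This term is $\lesssim n^{-2}\bar\chi$ in absolute value. It preserves (20) and changes the bias by $\lesssim n^{-2}$ in norm. Also $\|Y''-Y_{[j_n]}''\|\lesssim n^{-2}$ by (19). The positive parts constructed so far have total cost $O(\Lambda\log n)$.

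(c) *The main part.* Set aside one further reserve, for size $a^{1/20}$ at scale $a^{1/2}$. After all reserves are subtracted, the pair still to be supplied is

$$
w_0=\chi f-k_{[0]}-c_1\chi,\qquad W_0=Y_{[0]}-c_2\chi,
$$

for numbers $c_1=O(a^{1/25})$ and $c_2=O(a^{26/25})$. By (16), (18), and (19),

$$
|w_0-\chi f|\lesssim a^{1/25}\bar\chi,\qquad|W_0-Y|\lesssim a^{26/25}\bar\chi. \tag{21}
$$

Moreover, $|w_0^{(l)}|\lesssim\epsilon_0^{-l}\bar\chi$ for $l\le2$, and $|W_0^{(l)}|\lesssim a\epsilon_0^{-l}\bar\chi$ for each fixed $l$.

Put $\mu=a^{9/20}$. Take a smooth nonnegative partition of unity $\psi_i$, with $\psi_i$ supported within $\mu$ of $x_i=i\mu$ and $|\psi_i^{(l)}|\le C_l\mu^{-l}$. Call $i$ *active* if $\chi(x_i)\ge n^{-10}$. For active $i$, set $t_i=W_0(x_i)/w_0(x_i)$ and give variance $t_i$ to the mass $\psi_iW_0/t_i$.

By (17) and (21), this mass is nonnegative and $a\lesssim t_i\lesssim a$. The function $w_0-W_0/t_i$ vanishes at $x_i$. On the support of $\psi_i$ it therefore satisfies

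$$
|w_0-W_0/t_i|\lesssim(\mu/\epsilon_0)\bar\chi=a^{1/20}\bar\chi. \tag{22}
$$

On that support, $W_0\sim Y$ and $W_0/t_i\sim\chi f$, uniformly. The total cost of these masses is thus at most $(1+o(1))\mathcal I_n$, where

$$
\mathcal I_n=\int_{\{\chi>0\}}(\chi f)^{3/2}Y^{-1/2}.
$$

To describe their bias, fix an integer $M$ and define the differential operator

$$
\mathcal S_t=\sum_{l=0}^{M-1}\frac{(t/2)^l}{(l+1)!}\frac{d^{2l}}{dx^{2l}}.
$$

Taylor's formula in the Fourier domain gives

$$
\left\|t^{-1}(P_tv-v)-\tfrac12(\mathcal S_tv)''\right\|\le t^M\|v^{(2M+2)}\|.
$$

For $v=\psi_iW_0$ and $t=t_i$, the right side is $\lesssim a^{(M+1)/10}$. There are at most $n$ active indices. By (9), we can fix $M$ so that the sum of these errors is $O(n^{-2})$.

(d) *The residual.* It remains to supply

$$
\left(w_0-\sum_{i\text{ active}}\psi_iW_0/t_i,\quad W_0-\sum_{i\text{ active}}\mathcal S_{t_i}(\psi_iW_0)\right).
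$$

Split $w_0$ and $W_0$ by the partition of unity. The active terms form a pair of size $a^{1/20}$ at scale $a^{1/2}$. For the first component, this follows from (22) and the derivative bounds on $w_0$ and $W_0$. For the second, each term of $\mathcal S_{t_i}-1$ gains a factor $t_i/\mu^2\lesssim a^{1/10}$. The inactive terms $(\psi_iw_0,\psi_iW_0)$ are supported where $\bar\chi\lesssim n^{-10}$, so their realization at that scale has weights $\lesssim n^{-10}$ in absolute value.

Realize the residual together with the reserve set aside in (c). The positive parts have cost $O(a^{1/25-1/2})$.

Adding (b), (c), and (d) gives a signed rule $\rho^+-\rho^-$, with $\rho^\pm\ge0$, that has the following properties.

* Its marginal is exactly $\chi f-k$, and its bias is within $1/n$ of $\frac12Y''$ in $L^2$.
* $V(\rho^+)\le(1+o(1))\mathcal I_n+o(a^{-1/2})$.
* The marginal $w^-$ of $\rho^-$ is supported in $D_{2\delta}$, with $w^-\lesssim n^{-10}$ and $V(\rho^-)\lesssim n^{-8}$.

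*Step 6. Comparison.* Define the nonnegative rule

$$
\rho'=\frac{f(y)}{f(y)+w^-(y)}\,(\rho^{\rm out}+\rho^+).
$$

Its marginal is $f$. The multiplier differs from one by $\lesssim n^{-10}$, because $f$ is bounded below on $D_{2\delta}$.

By (16),

$$
(\chi f)^{3/2}(Y/z_n)^{-1/2}\le C|\Xi'|\,\Xi^{-1/2}. \tag{23}
$$

Thus $\mathcal I_n=O(z_n^{-1/2})$, and the cost of $\rho^{\rm out}+\rho^+$ is at most $n$. By (2), the mean of $\rho'$ is within $1/n$ of the mean of $\rho^{\rm out}+\rho^+-\rho^-$. By (12), the bias of $\rho'$ therefore has norm at most $\|B\|+2/n$.

Lemma 3.2 and (6) now imply $V(\rho)\le V(\rho')+o(V(I))+O(1)$. Use (14), together with $\chi=1$ on $I$ and $z_n\le Ca$, to obtain

$$
z_n^{1/2}\int\chi t^{-1/2}d\rho\le z_n^{1/2}\mathcal I_n+o(1). \tag{24}
$$

*Step 7. Passage to the limit.* Pass to a subsequence along which $r_n\to r_*$, and put $D=D_{r_*}$. The functions $E_rU_r/z_n$ are concave on $D_{r_n}$ and lie between $c\Xi$ and $C$. Along a further subsequence, they converge locally uniformly on $D$ to a positive concave function $u$. By (15), so do $Y/z_n$ and $Z/z_n$.

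By (23), the set $\{\Xi\le\epsilon\}$ contributes $O(\sqrt\epsilon)$ to $z_n^{1/2}\mathcal I_n$. Therefore $z_n^{1/2}\mathcal I_n\to\int_Df^{3/2}u^{-1/2}<\infty$. Recall that $t$ is a function of $y$ under $\rho$, and put

$$
\tau=u/f,\qquad\tau_n=\min(t,1)/z_n,\qquad\sigma_n=\min(t,\sqrt{z_n})/z_n.
$$

Since $\sigma_n^{-1/2}\le(z_n/t)^{1/2}+z_n^{1/4}$, (24) gives

$$
\limsup\int\chi f\sigma_n^{-1/2}\le\int_Df\tau^{-1/2}. \tag{25}
$$

Let $I'\subset D$ be a compact interval, and let $v\in C_c(D)$ be nonnegative and positive on $I'$. Write $P_s^r$ for the Brownian semigroup killed on leaving $D_r$. Then

$$
\int vZ=E_r\int f(y)\int_0^{t(y)}P_s^rv(y)\,ds\,dy.
$$

For $s\le\sqrt{z_n}$, we have $P_s^rv=v+o(1)$ uniformly on the support of $v$. For all $s\le1$, we have $P_s^rv\ge c$ on $I'$. The second fact shows that $f\sigma_n$ is locally bounded in $L^1$. The two together then give

$$
\limsup\left\{\int fv\sigma_n+c\int_{I'}f(\tau_n-\sigma_n)\right\}\le\int fv\tau. \tag{26}
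$$

Consider

$$
Q_n=\sigma_n^{-1/2}-\tau^{-1/2}+\tfrac12\tau^{-3/2}(\sigma_n-\tau),
$$

which is nonnegative by convexity. Take $\xi\in C_c(D)$ with $0\le\xi\le1$ and $\xi=1$ on $I'$. Combining (25) with (26) for $v=\frac12\xi\tau^{-3/2}$ yields

$$
\limsup\int_{I'}fQ_n\le\int_D(1-\xi)f\tau^{-1/2}.
$$

Letting $\xi$ increase to one shows that $\int_{I'}fQ_n\to0$.

By strict convexity, for each $\epsilon>0$ there is $c_\epsilon>0$ such that $Q_n\ge c_\epsilon|\sigma_n-\tau|$ at all points of $I'$ where $|\sigma_n-\tau|\ge\epsilon$. Hence $\sigma_n\to\tau$ locally in $L^1$ on $D$. Returning to (26), we obtain $\int_{I'}f(\tau_n-\sigma_n)\to0$. Thus $f\tau_n\to u$ locally in $L^1$ on $D$, which contains the interior of $I_0$. ∎

## REFERENCES

Abramson, I.S. (1982), "On Bandwidth Variation in Kernel Estimates: A Square Root Law," *Annals of Statistics*, **10**, 1217-1223.

Borkovec, M. and Klüppelberg, C. (2001), "The Tail of the Stationary Distribution of an Autoregressive Process with ARCH(1) Errors," *Annals of Applied Probability*, **11**, 1220-1241.

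Breiman, L., Meisel, W., and Purcell, E. (1977), "Variable Kernel Estimates of Multivariate Densities," *Technometrics*, **19**, 135-144.

Chacon, R.V. and Walsh, J.B. (1976), "One-Dimensional Potential Embedding," *Séminaire de Probabilités X*, Lecture Notes in Mathematics, **511**, 19-23.

De Giorgi, E. (1975), "Sulla Convergenza di Alcune Successioni d'Integrali del Tipo dell'Area," *Rendiconti di Matematica*, **8**, 277-294.

Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951), "Elimination of Randomization in Certain Statistical Decision Procedures and Zero-Sum Two-Person Games," *Annals of Mathematical Statistics*, **22**, 1-21.

Giné, E. and Sang, H. (2010), "On the Estimation of Smooth Densities by Strict Probability Densities at Optimal Rates in Sup-Norm," arXiv:1006.0971.

Hall, P. (1992), "On Global Properties of Variable Bandwidth Density Estimators," *Annals of Statistics*, **20**, 762-778.

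Hall, P., Hu, T.C., and Marron, J.S. (1995), "Improved Variable Window Kernel Estimates of Probability Densities," *Annals of Statistics*, **23**, 1-10.

Hazelton, M.L. (1998), "Bias Annihilating Bandwidths for Kernel Density Estimation at a Point," *Statistics and Probability Letters*, **38**, 305-309.

Jones, M.C., McKay, I.J., and Hu, T.C. (1994), "Variable Location and Scale Kernel Density Estimation," *Annals of the Institute of Statistical Mathematics*, **46**, 521-535.

Sain, S.R. and Scott, D.W. (1996), "On Locally Adaptive Density Estimation," *Journal of the American Statistical Association*, **91**, 1525-1534.

Sain, S.R. and Scott, D.W. (2002), "Zero-Bias Locally Adaptive Density Estimators," *Scandinavian Journal of Statistics*, **29**, 441-460. Section numbers refer to the manuscript of May 1, 2001.

Terrell, G.R. and Scott, D.W. (1992), "Variable Kernel Density Estimation," *Annals of Statistics*, **20**, 1236-1265.
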